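# Concavity Removes the Curvature Loss in Online Budget-Constrained DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the curvature term in the competitive ratios of Sadeghi, Eghbali and Fazel is needed when the DR-submodular objectives are also concave. We show that it is not. We give a deterministic algorithm, called the Sliding Perspective algorithm, whose ratio on such objectives equals the best ratio possible for *linear* objectives. For one budget this is $1/(1+\ln(U/L))$, and for arbitrarily many budgets it is the constant of Ma and Simchi-Levi. No separability across the arriving items is assumed.

## 1 Introduction

Online allocation under budgets includes the Adwords problem [2], one-way trading [3], the online knapsack problem [4] and matching with multiple prices [5]. In the adversarial model, an algorithm is judged by its competitive ratio, the worst-case ratio of its value ALG to the offline optimum OPT. For linear objectives with value-to-weight ratios in $[L,U]$, the optimal ratio is a known function of $\theta=U/L$.

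Sadeghi, Eghbali and Fazel [1] allow each of $n$ budgets to have its own objective $H_i$ with the Diminishing Returns (DR) property. For their Generalized Sequential algorithm they state the ratios

$$\frac{1}{1-\alpha+\ln\theta}\quad(n=1),\qquad \frac{1}{-\alpha+\frac{e}{e-1}\ln(1+(e-1)\theta)}\quad(n>1),$$

where $\alpha\in[-1,0]$ measures curvature. The term $-\alpha$ is present even for concave objectives. With one budget, it can be removed when the objective is a sum of concave functions of single items [6, 7]. In that case, however, a later item can never reduce the usefulness of an earlier purchase. We ask whether such interaction costs anything as long as the objective remains concave. Our contributions are as follows:

- We prove that it costs nothing.
  - $n=1$: We obtain the ratio $1/(1+\ln\theta)$, which is optimal already for linear objectives.
  - $n>1$: We obtain the ratio $1/R$, where $R\big(1-\ln\frac{R}{R-1}\big)=\ln\theta$. No larger ratio holds for all $n$, even for linear objectives. For large $n$, this also improves the bounds of [6, 7] for objectives that are separable across items.
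- We show that the Generalized Sequential algorithm does lose an additive $1-o(1)$ in the denominator on concave objectives, so a different algorithm is needed.
- We show that the result depends on the structure chosen in [1], with one objective per budget. A concave DR-submodular objective that couples different budgets can be strictly harder than a linear one.

The algorithm builds on Patton's average of perspective functions [8]. The new ingredient is to average over a window that slides as the price of the budget rises, and to read that price off the perspective itself.

### 1.1 Notation

We write $[m]=\{1,\dots,m\}$, $r^+=\max(r,0)$ and $|x|=\sum_t x_t$. Inequalities, minima and positive parts of vectors are entrywise. The $t$-th partial derivative is $\nabla_t$. A matrix $X$ has rows $\hat x_i$ and columns $x_t$. The concave conjugate is $H^*(q)=\inf_x(\langle q,x\rangle-H(x))$.

## 2 Diminishing Returns (DR) property and concavity

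**Definition 2.1.** A continuously differentiable function $H:\mathbb R^m_+\to\mathbb R$ is *DR-submodular* if $x\ge y$ implies $\nabla H(x)\le\nabla H(y)$. We call it *concave DR* if it is also concave and non-decreasing, with $H(0)=0$.

Such a function is subadditive. Its perspective $(s,x)\mapsto sH(x/s)$, for $s>0$, is jointly concave and non-decreasing in $x$.

### 2.1 Examples of non-separable concave DR functions

**Concave coverage.** Take $H(x)=\sum_j\phi_j(\langle a_j,x\rangle)$, where $a_j\ge0$ and each $\phi_j$ is smooth, concave and non-decreasing with $\phi_j(0)=0$.

**D-optimal experiment design [11].** Take $H(x)=\log\det M$, where $M=I+\sum_t x_tA_t$ and each $A_t$ is positive semidefinite. The second partial derivatives are $-\operatorname{tr}(M^{-1}A_tM^{-1}A_{t'})\le0$. These gradients have no positive lower bound on the whole orthant, which is why we assume only a local one below.

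## 3 Problem Statement

The offline problem of [1] is

$$\text{maximize }\sum_{i=1}^nH_i(\hat x_i)\quad\text{subject to}\quad x_t\in F_t\ \ (t\in[m]),\qquad\langle\hat c_i,\hat x_i\rangle\le1\ \ (i\in[n]).$$

We take every $H_i$ to be concave DR and every cost $c_{i,t}$ to be positive. Every $F_t\subset\mathbb R^n_+$ is compact, convex and down-closed. At step $t$ the algorithm learns $c_t$, $F_t$ and the restriction of each $H_i$ to the first $t$ variables. It then fixes $x_t$ irrevocably.

Down-closedness is not stated in [1], but it holds in all the applications there and cannot be omitted. Suppose that all values and costs are $1$ and that $F_t$ is the segment from $0$ to $e_1+\dots+e_t$. Then the first budget is a knapsack with value-to-weight ratios $1,\dots,n$, which forces a ratio of $O(1/\log n)$.

**Assumption 1 (with range $\beta\ge1$).** Numbers $0<L_i<U_i$ are known such that, for all $i$ and $t$,

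$$\nabla_tH_i(x)\ge L_ic_{i,t}\ \text{ if }\langle\hat c_i,x\rangle\le\beta,\qquad H_i(x)\le U_i\ \text{ if }\langle\hat c_i,x\rangle\le1.$$

We put $\theta=\max_iU_i/L_i$. The customary hypothesis $L_i\le\nabla_tH_i/c_{i,t}\le U_i$ implies Assumption 1 for every $\beta$, and all our comparisons with earlier bounds are made under it. For $\beta=1$, our condition on $L_i$ is that of [1]. Our $U_i$ bounds the value, whereas in [1] it bounds the gradient at a full budget.

After rescaling the variables, we may assume that $c_{i,t}=1$. When we discuss a single row, we write $H=H_i/L_i$ and $x=\hat x_i$, with entries $x_t$. Then

$$\nabla H(y)\ge\mathbf 1\ \text{ if }|y|\le\beta,\qquad H(y)\le\theta\ \text{ if }|y|\le1.\tag{1}$$

### 3.1 Dual bounds

By concavity, every point $z$ gives the bound

$$H(y)\le\big[H(z)-\langle\nabla H(z),z\rangle\big]+\langle\nabla H(z),y\rangle.\tag{2}$$

The bracket equals $-H^*(\nabla H(z))$. The analysis in [1] takes $z$ to be the algorithm's output and bounds the bracket by $-\alpha\,\mathrm{ALG}$.

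At $z=x/s$, the bracket is the derivative of $sH(x/s)$ with respect to $s$. The brackets for $s\in(\tau,1]$ therefore integrate to $H(x)-\tau H(x/\tau)$. We will use this part of the value to pay for the conjugate term, and the remaining part $\tau H(x/\tau)$ to pay for the price of the budget.

## 4 Sliding Perspective algorithm and Competitive Ratio Analysis

### 4.1 Sliding Perspective Algorithm

If $n=1$, let $R=1+\ln\theta$. If $n>1$, let $R>\frac e{e-1}$ be the unique solution of

$$R\Big(1-\ln\frac R{R-1}\Big)=\ln\theta.\tag{3}$$

In both cases put $T=(\ln\theta)/R\in(0,1)$, so that $e^{RT}=\theta$.

We regard each row $x$ as growing continuously, one coordinate at a time. It is in the *first phase* while $|x|<1-T$, and in the *second phase* afterwards. We write $x=b+w$, where $b$ and $w$ are the amounts bought in the two phases. One item may be split between them.

Each case below specifies a scalar function $k(s)$, a vector function $g(s)$ and a probability measure $\mu$ on $(0,1]$. The measure satisfies $\mu((s,1])=e^{-Rs}$ for $0\le s\le T$. In the second phase, the *level*, *price* and *score* of the row are

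$$\tau=\max\{s\in[0,T]:e^{Rs}\le k(s)\},\qquad p=e^{R\tau},\qquad\rho=\int_{(\tau,1]}g\,d\mu.\tag{4}$$

**The case $n>1$.** Here $1-T=\ln\frac R{R-1}$. Let $\omega$ be the probability measure on $[T,1]$ with density $(R-1)e^{s-T}$. Let $\mu$ have density $Re^{-Rs}$ on $(0,T)$ and equal $\omega/\theta$ on $[T,1]$. For $s\in(0,1]$, define

$$z_s=\frac b{\max(s,T)}+\frac ws,\qquad h(s)=sH(z_s)+\Big(1-\frac sT\Big)^+|b|,\qquad g(s)=\nabla H(z_s),$$

and let $h(0)=\lim_{s\downarrow0}h(s)$.

The row carries a penalty $Z$, initially zero, and we set $k(s)=Z+(R-1)h(s)$. In the first phase we put $\tau=0$ and $p=(R-1)(e^{|x|}-1)$, and define $\rho$ as in (4). While $x_t$ grows, the penalty grows at the rate

$$\frac{dZ}{dx_t}=\pi_t:=\begin{cases}p&\text{in the first phase,}\\ p\big(1+(R-1)(1-\rho_t)^+\big)&\text{in the second phase.}\end{cases}\tag{5}$$

The penalized value of the row is

$$P=V-Z,\qquad\text{where }V=\int h\,d\omega=\int_T^1sH(x/s)\,d\omega(s).$$

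> **Algorithm 1 ($n>1$).** For $t=1,\dots,m$:
> 1. For each row $i$ and each $\xi_i$ between $0$ and its remaining budget, let $P_{i,t}(\xi_i)$ be the change in $P$ caused by raising $x_{i,t}$ from $0$ to $\xi_i$.
> 2. Output a maximizer of $\sum_iL_iP_{i,t}(\xi_i)$ over those $\xi\in F_t$ that fit the remaining budgets.

Step 2 is a separable concave maximization, as shown in Appendix B.

**The case $n=1$.** Here $1-T=1/R$ and $F_t=[0,\bar a_t]$. Let $a=\bar a-b$ be the supply left for the second phase. Let $\mu$ have density $Re^{-Rs}$ on $(0,1)$ and an atom of mass $e^{-R}$ at $1$. Define $h(0)=0$ and, for $s\in(0,1]$,

$$z_s=\frac{R(s-T)^+}{s}\,b+\min\Big(\frac ws,a\Big),\qquad h(s)=sH(z_s)-(s-T)^+,$$

$$g_t(s)=\nabla_tH(z_s)\,\mathbb 1\{w_t<sa_t\}.$$

We set $k=1+Rh$.

> **Algorithm 2 ($n=1$).** Accept everything until $|x|=1/R$. From then on, raise the current variable $w_t$ until $\rho_t\le1$ or $|x|=1$.

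Both algorithms evaluate $H$ only at points supported on items that have arrived. They are stated in exact arithmetic, and we make no claim about running time.

### 4.2 Competitive Ratio Analysis

**Theorem 4.1.** *Let $n>1$, let $R$ solve (3), and let Assumption 1 hold with $\beta=R/\ln\theta$. Then Algorithm 1 respects all the constraints and satisfies*

$$\mathrm{ALG}\ge\frac1R\,\mathrm{OPT}.$$

*No algorithm, even a randomized one for linear objectives, guarantees a larger ratio for all $n$.*

*Proof.* The guarantee is proved in Appendix B and its optimality in Appendix D. ∎

**Remark 4.1.** As $\theta\to1$, the ratio $1/R$ tends to $1-1/e$. As $\theta\to\infty$, we have $R=1+\ln\theta+O(1/\ln\theta)$. The range $\beta$ is below $2$ for $\theta\ge4$ and tends to $1$.

**Theorem 4.2.** *Let $n=1$ and let Assumption 1 hold with $\beta=1$. Then Algorithm 2 respects all the constraints and satisfies*

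$$\mathrm{ALG}\ge\frac1{1+\ln\theta}\,\mathrm{OPT}.$$

*No algorithm, even a randomized one for linear objectives, guarantees a larger ratio.*

*Proof.* The guarantee is proved in Appendix C and its optimality in Appendix D. ∎

**Remark 4.2.** Algorithm 2 and its analysis use $H$ only on the box $\prod_tF_t$, so $H$ need not be defined elsewhere.

The next proposition shows that both the new algorithm and the form $\sum_iH_i(\hat x_i)$ of the objective matter.

**Proposition 4.3.**

*(a) Let $n=1$ and $\theta>2$. Run the Generalized Sequential algorithm of [1] with $L_1=1$, $U_1=\theta$ and its number of inner steps tending to infinity. On concave DR objectives with partial derivatives in $[1,\theta]$, its ratio is at most*

$$\Big(2+\ln\theta-\frac{2(1+\ln\theta)}\theta\Big)^{-1}.$$

*(b) Let every $F_t$ be a box, so that Theorem 4.2, applied to each row, gives the ratio $1/(1+\ln\theta)$. Now allow the objective to be any concave DR function of the whole matrix $X$ with partial derivatives in $[1,\theta]$. If $n>6(1+\ln\theta)/\ln\theta$, then the optimal ratio is strictly smaller than $1/(1+\ln\theta)$.*

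*Proof.* Both parts are proved in Appendix E. ∎

## 5 Numerical Comparison

The table evaluates the guarantees that hold for arbitrarily many budgets. The bound of [1] is shown at its most favorable value, $\alpha=0$.

| Guarantee | $\theta=2$ | $\theta=10$ | $\theta=100$ |
|---|---|---|---|
| Generalized Sequential [1], $\alpha=0$ | 0.424 | 0.218 | 0.123 |
| Lin et al. [7], separable across items | 0.446 | 0.261 | 0.163 |
| Theorem 4.1, all concave DR objectives | **0.485** | **0.287** | **0.175** |

## 6 Related Work

**Linear objectives.** Logarithmic ratios for one budget go back to one-way trading [3], and the optimal knapsack ratio $1/(1+\ln\theta)$ appears in [4]. Ma and Simchi-Levi [5] found the optimal ratios for many inventories with known price sets. The constant (3) is theirs, for an interval of prices, and so is our first-phase price. The hard instances in Appendix D are versions of those in [4, 5] and are included for completeness.

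**Concave objectives separable across items.** Sums of concave revenues under an inventory constraint are studied in [12]. Sun et al. [6] obtain the optimal ratio for one knapsack and a ratio of at least $1/(2+\ln\theta)$ for many. Lin et al. [7] obtain $1/(1+\ln\theta)$ for at most $1+\ln\theta$ inventories, and $1-e^{-1/(1+\ln\theta)}$ in general. In these models, the revenue of an item does not depend on the other items.

**Non-separable concave objectives.** Eghbali and Fazel [10] and Eghbali, Saunderson and Fazel [11] design smoothed surrogates for concave objectives with diminishing returns. The latter paper treats trace functions under one budget. Patton [8] proves the ratio $1-1/e$ for all concave DR objectives without hard budgets, and a minimax proof is given in [9]. Patton's surrogate is our $V$ with $T=0$ and $R=e/(e-1)$. The idea of controlling the conjugate term by an exponential average of perspectives is due to that paper. The sliding level (4), the penalty (5) and the potential of Appendix A are what we add to handle a hard budget without loss.

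## 7 Conclusion

In the budgeted model of [1], concave DR objectives have the same optimal competitive ratios as linear ones, both for one budget and for arbitrarily many. We have not determined the optimal ratio for a fixed $n\ge2$, or the exact ratio for the coupled objectives of Proposition 4.3(b). We also do not know whether Theorem 4.1 holds with $\beta=1$.

# Appendices

## A The level and its potential

**Lemma A.1.** *Let $k:[0,1]\to[1,\infty)$ be continuous, and concave on $[0,T]$. For $s\in[0,T]$, put*

$$J(s)=Rs-1+\int_{(s,1]}k\,d\mu,\qquad\Psi=\min_{[0,T]}J.$$

1. *The level $\tau$ in (4) is the unique minimizer of $J$. It is non-decreasing in $k$, and continuous in $k$ for the uniform norm.*
2. *$\Psi\ge0$.*
3. *If $\Psi\ge RT$, then $\int_{(T,1]}k\,d\mu\ge1$.*

*Proof.* The function $k(s)-e^{Rs}$ is strictly concave on $[0,T]$ and non-negative at $0$. It is therefore positive on $(0,\tau)$ and negative on $(\tau,T]$. Since $J'(s)=R(1-e^{-Rs}k(s))$, the unique minimizer is $\tau$. Monotonicity follows from (4), and continuity follows from uniqueness and compactness.

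For part 2, $k\ge1$ gives $J(s)\ge Rs-1+e^{-Rs}\ge0$. Part 3 follows from $\Psi\le J(T)$. ∎

We also use Danskin's theorem in the following form. Suppose that $J$ depends on a parameter $\xi$, that $J$ and $\partial_\xi J$ are jointly continuous, and that the minimizer $\tau$ is unique. Then $d\Psi/d\xi=\partial_\xi J(\tau)$.

## B Proof of Theorem 4.1

Lemmas B.1–B.4 concern one row. Note that $\beta=1/T$. Put

$$v=\int g\,d\omega=\nabla V,\qquad d=v-\pi.$$

Thus $d_t$ is the rate at which $P$ changes when $x_t$ is raised.

**Lemma B.1.** *For $s\in(0,1]\setminus\{T\}$ and $y\ge0$ with $|y|\le1$,*

$$H(y)\le h'(s)+\langle g(s),y\rangle.\tag{6}$$

*The function $h$ is continuous and non-decreasing on $[0,1]$ and concave on $[0,T]$. Moreover, $h(0)\ge|b|$ and $h(1)=H(x)$.*

*Proof.* For $s>T$ we have $z_s=x/s$, and (6) is (2). For $s<T$,

$$h'(s)=H(z_s)-\langle g(s),w/s\rangle-|b|/T.$$

Since $|y+b/T|\le1+(1-T)/T=\beta$, condition (1) and concavity give

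$$H(y)+|b|/T\le H(y+b/T)\le H(z_s)+\langle g(s),y-w/s\rangle.$$

This is (6).

Taking $y=0$ shows that $h'\ge0$. Also $h(s)\ge(1-s/T)^+|b|$, so the limit $h(0)$ exists and is at least $|b|$. On $(0,T]$, the function $h$ is an affine function plus the perspective of $H$ along the line $s\mapsto(s,sb/T+w)$. It is therefore concave there. ∎

**Lemma B.2.** *The process (5) is well defined. Every entry of $d$ is non-increasing as the row grows. In particular, $P_{i,t}$ is concave, with right derivative $d_t$.*

*Proof.* In the first phase, integrating (5) gives

$$Z=p-(R-1)|b|.\tag{7}$$

At the end of this phase $p$ reaches $1$. Since $h\ge|b|$ and $Z$ only increases, $k\ge1$ throughout the second phase. Lemma A.1 therefore applies.

We have $\nabla_wh(s)=g(s)$ and $0\le g(s)\le\nabla H(0)$. Hence $h(s)$ is non-decreasing and Lipschitz in $w$, uniformly in $s$. By Lemma A.1 and dominated convergence, $\tau$, $\rho$ and $\pi$ are continuous in $(w,Z)$. Also $1\le\pi_t\le R\theta$ in the second phase. Peano's theorem gives a continuously differentiable solution of (5) over the rest of the budget. For each row and step, we fix any such solution.

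As the row grows, $g$ and $v$ do not increase. In the second phase $k$, $\tau$ and $p$ do not decrease, so $\rho$ does not increase and $\pi$ does not decrease. In the first phase $\pi_t$ increases and stays below $1$. Thus $d$ is non-increasing throughout. ∎

**Lemma B.3.** *If $|x|=1$, then $\theta+P\le RH(x)$.*

*Proof.* While $x_t$ grows in the second phase,

$$\partial_{x_t}J(s)=e^{-Rs}\pi_t+(R-1)\int_{(s,1]}g_t\,d\mu,$$

which is jointly continuous. Danskin's theorem gives

$$\frac{d\Psi}{dx_t}=1+(R-1)\big((1-\rho_t)^++\rho_t\big)\ge R.$$

Since $\Psi\ge0$ when the phase begins, $\Psi\ge R|w|$.

If $|x|=1$, then $|w|=T$, and Lemma A.1 gives $Z+(R-1)V\ge\theta$. Hence $\theta+P\le RV\le Rh(1)=RH(x)$. ∎

**Lemma B.4.** *At every moment, and for every $y\ge0$ with $|y|\le1$,*

$$H(y)+P\le RH(x)+\langle d^+,y\rangle.$$

*Proof.* We average (6) against the probability measure

$$\nu=\frac1R\,\omega+\frac{R-1}R\,e^{R\tau}\mu|_{(\tau,1]}.$$

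*The constant term.* On $(\tau,T)$ the density of $\nu$ is at most $R-1$. On $[T,1]$ we have $\nu\le\omega$, because $e^{R\tau}\le\theta$. The density of $\omega$ is its own derivative, and it equals $R-1$ at $T$ and $R$ at $1$. Integration by parts gives

$$\int h'\,d\omega=Rh(1)-(R-1)h(T)-V.$$

Since $h'\ge0$,

$$\int h'\,d\nu\le(R-1)\big(h(T)-h(\tau)\big)+\int h'\,d\omega=RH(x)-P-k(\tau).$$

Moreover $k(\tau)\ge p$. This holds by (4) in the second phase, and by (7) and $h(0)\ge|b|$ in the first.

*The linear term.* Put

$$\sigma=\int g\,d\nu=\frac{v+(R-1)e^{R\tau}\rho}{R}.$$

The point $z_s$ is non-increasing in $s$, so the DR property gives $g(s)\le v$ for $s\le T$. The vector $e^{R\tau}\rho$ is an average of such vectors and of $v$. Hence $\sigma\le v$.

If $\pi_t=p$, it follows that $\sigma_t-p\le d_t$. Otherwise the row is in the second phase with $\rho_t<1$, and

$$R(\sigma_t-p)=v_t-p-(R-1)p(1-\rho_t)=d_t.$$

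In both cases $\sigma_t\le p+d_t^+$, so $\langle\sigma,y\rangle\le p+\langle d^+,y\rangle$. Adding the bounds on the two terms proves the lemma. ∎

We now combine the rows. Let $Y$ be an offline optimum, and let $P_i$ be the final penalized value of row $i$. If row $i$ ends with unused budget, let $D_{i,t}$ be its final value of $d_t^+$. Otherwise let $D_{i,t}=0$. Lemma B.4 in the first case, and Lemma B.3 with (1) in the second, give

$$H_i(\hat y_i)+L_iP_i\le RH_i(\hat x_i)+L_i\sum_tD_{i,t}\,y_{i,t}.\tag{8}$$

Fix $t$ and let $\xi$ be the output at step $t$. Obtain $y'$ from the column $y_t$ by setting to zero the entries with $D_{i,t}=0$. Then $y'\in F_t$ by down-closedness, and $y'$ is supported on rows that never fill. For small $\epsilon>0$, the point $(\xi+\epsilon y')/(1+\epsilon)$ was therefore available at step $t$.

The optimality of $\xi$, concavity and $P_{i,t}(0)=0$ now give

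$$\sum_iL_iP_{i,t}(\xi_i+\epsilon y'_i)\le(1+\epsilon)\sum_iL_iP_{i,t}(\xi_i).$$

We differentiate at $\epsilon=0$ from the right. Since $d$ is non-increasing over time, this yields

$$\sum_iL_iD_{i,t}\,y_{i,t}\le\sum_iL_iP_{i,t}(\xi_i).$$

Summed over $t$, the right side equals $\sum_iL_iP_i$. Summing (8) over $i$ then gives $\mathrm{OPT}\le R\cdot\mathrm{ALG}$. Feasibility is built into Step 2 of the algorithm. ∎

## C Proof of Theorem 4.2

If the first phase never ends, the algorithm has accepted everything and is optimal. We may therefore assume that $|b|=1/R$. Consider any $w$ with $0\le w\le a$ and $|w|\le T$.

**Properties of $h$.** Since $R(s-T)\le s$ for $s\le1$, we have $z_s\le\bar a$. For $s\ge T$,

$$|z_s|\le(s-T+|w|)/s\le1.$$

Also $z_1=x$, so $k(1)=RH(x)$.

The vector $sz_s=R(s-T)^+b+\min(w,sa)$ is concave in $s$ on each of $[0,T]$ and $[T,1]$. Hence $h$ is concave on each of these intervals. It is also continuous and piecewise continuously differentiable. Writing $q=\nabla H(z_s)$, its left derivative is

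$$h'(s)=H(z_s)-\langle q,z_s\rangle+\langle q-g(s),a\rangle+\mathbb 1\{s>T\}\big(R\langle q,b\rangle-1\big).$$

**Dual bounds.** Let $y$ be feasible. Split it into $y'=\min(y,b)$ and $y''=y-y'\le a$. Since $q\ge g(s)$,

$$\langle q,y''\rangle\le\langle q-g(s),a\rangle+\langle g(s),y''\rangle.$$

For $s\le T$, inequality (2) therefore gives

$$H(y'')\le h'(s)+\langle g(s),y''\rangle.\tag{9}$$

For $s>T$ we have $q\ge\mathbf 1$ by (1). Thus

$$\langle q,y'\rangle\le|y'|+R\langle q-\mathbf 1,b\rangle=|y'|+R\langle q,b\rangle-1,$$

and (2) gives

$$H(y)\le|y'|+h'(s)+\langle g(s),y''\rangle.\tag{10}$$

Taking $y=0$ shows that $h'\ge0$ everywhere. Hence $k$ is non-decreasing and at least $1$, and Lemma A.1 applies.

Put $\delta=h'(1)$. Taking $y=b$ and $s=1$ in (10) gives $H(b)\le|b|+\delta$. By (1),

$$H(y')\le H(b)-|b-y'|\le|y'|+\delta.$$

Let $f(s)=h'(s)-\delta\,\mathbb 1\{s>T\}$. By concavity on $[T,1]$, we have $f\ge0$ and $f(1)=0$. For $s\le T$ we combine (9) with $H(y)\le H(y')+H(y'')$, and for $s>T$ we use (10). For all $s\in(0,1]$, this gives

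$$H(y)\le|y'|+\delta+f(s)+\langle g(s),y''\rangle.$$

We average this against the probability measure $p\,\mu|_{(\tau,1]}$. Its density is at most $R$, and $f$ vanishes at its only atom. Since $R(1-T)=1$,

$$\delta+R\int_\tau^1f(s)\,ds=R\big(h(1)-h(\tau)\big)=k(1)-k(\tau).$$

As $k(\tau)\ge p$, we conclude that

$$H(y)\le RH(x)-p+|y'|+p\langle\rho,y''\rangle.\tag{11}$$

**The run of the algorithm.** As $w$ grows, $k$ and $\tau$ do not decrease and $g$ does not increase. Thus $\rho$ is non-increasing. The entry $\rho_t$ is continuous in $w_t$ on $[0,a_t)$, because the indicator in $g_t(s)$ changes only at the $\mu$-null point $s=w_t/a_t$. It vanishes at $w_t=a_t$. The stopping rule is therefore well defined, and the output is feasible.

For $w_t<a_t$, the derivative $\partial_{w_t}J(s)=R\int_{(s,1]}g_t\,d\mu$ is jointly continuous for the same reason. While the algorithm buys, Danskin's theorem gives $d\Psi/dw_t=R\rho_t>R$. Since $\Psi$ is continuous and initially non-negative, $\Psi\ge R|w|$.

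If the budget is exhausted, then $|w|=T$, and Lemma A.1 gives

$$1\le\int_{(T,1]}k\,d\mu\le k(1)/\theta.$$

Hence $RH(x)\ge\theta\ge H(y)$ for every feasible $y$.

Otherwise $\rho\le\mathbf 1$ at the end. For items wholly accepted in the first phase this holds because $a_t=0$. For all other items it follows from the stopping rule and monotonicity. Since $p\ge1$ and $|y'|+|y''|\le1$, inequality (11) gives $H(y)\le RH(x)$. ∎

## D Optimality of the two ratios

We use distributions over linear instances, so it suffices to consider deterministic algorithms. An instance that stops early is padded with steps in which $F_t=\{0\}$.

**One budget.** Offer items $j=0,\dots,N$ with unit supply and values $r_j=\theta^{j/N}$. Stop at random, so that item $j$ is offered with probability $1/r_j$. Every unit of budget that the algorithm sets aside for item $j$ earns $1$ in expectation. Thus $\mathbb E[\mathrm{ALG}]\le1$, while

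$$\mathbb E[\mathrm{OPT}]=1+N(1-\theta^{-1/N})\to1+\ln\theta.$$

**Many budgets.** Let $R$ solve (3) and put $l=\lfloor n/R\rfloor$. Initially all rows are active. In each of the first $l$ steps, one unit of an item of value $1$ may be divided among the active rows. A uniformly random active row is then retired. Afterwards, each remaining row receives a private copy of the sequence above.

Each remaining row earns at most $1$ in expectation, including what it received earlier. The retired rows together earn, in expectation, at most

$$\sum_{t=1}^l\frac{l-t+1}{n-t+1}=l-(n-l)(1-T)+o(n).$$

Offline, each of the first $l$ items goes to the row retired just after it. As $n,N\to\infty$,

$$\frac{\mathbb E[\mathrm{ALG}]}n\le\frac{1+(R-1)T}R+o(1),\qquad\frac{\mathbb E[\mathrm{OPT}]}n\ge1+(R-1)T-o(1).$$

The ratio is therefore at most $1/R+o(1)$. ∎

## E Proof of Proposition 4.3

In this appendix $R=1+\ln\theta$, and all costs and supplies equal $1$.

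**(a)** The algorithm of [1] buys while the current partial derivative exceeds $\max(1,e^{Ru-1})$, where $u$ is the budget spent. Put $p=\theta/2$ and $r_t=p^{t/N}$ for $t\in[N]$. On the linear objective $\sum_tr_tx_t$, the algorithm spends $u=(1+\ln p)/R<1$. It earns a value $A$ that tends to $p/R$ as $N\to\infty$. Put $E=A-u\in(0,p)$.

Let $\phi$ be smooth, concave and non-decreasing, equal to the identity on $[0,E+\eta]$, and constant beyond $E+2\eta$. Add one last item and take

$$H(x)=\sum_{t\le N}x_t+p\,x_{N+1}+\phi\Big(\sum_{t\le N}(r_t-1)x_t+E\,x_{N+1}\Big).$$

This function is concave DR, with partial derivatives in $[1,\theta]$.

The first $N$ decisions are unchanged. The algorithm then buys at most $2\eta/E$ of the last item, because beyond that amount its partial derivative is $p$, which is below the threshold. The last item alone is worth $p+E\ge p+A-1$. Letting $\eta\to0$ and then $N\to\infty$ gives $\mathrm{OPT}/\mathrm{ALG}\ge R+1-R/p-o(1)$, as claimed.

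**(b)** Offer the items with values $r_j=\theta^{j/N}$, $j=0,\dots,N$, to row $1$, then to row $2$, and so on. Let $M$ be the total amount bought, over all rows, of items with $r_j\in(\theta^{1/3},\theta^{2/3}]$. Let $\phi\le2$ be smooth, concave, non-decreasing and equal to the identity on $[0,1]$. The objective

$$\sum_{i,j}r_jx_{i,j}-(\theta^{1/3}-1)\big(M-\phi(M)\big)$$

is concave DR, with partial derivatives in $[1,\theta]$. Entries of $X$ that are forced to be zero are given linear value $1$. If the input stops after item $j$ of row $i$, then $\mathrm{OPT}=(i-1)\theta+r_j$.

Suppose that ratios $1/R-o(1)$ are achievable as $N\to\infty$. By concavity, we may replace a randomized algorithm by its expected allocation. Let $A_i(r)=\sum_{j:\,r_j\le r}r_jx_{i,j}$. The budget constraint of row $i$ reads

$$\frac{A_i(\theta)}\theta+\int_1^\theta\frac{A_i(r)}{r^2}\,dr\le1,\tag{12}$$

and the function $r/R$ satisfies it with equality.

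We claim that $A_i(r)\to r/R$ for all $i$ and $r$, and argue by induction on $i$. The objective is at most its linear part. The claim for earlier rows and competitiveness on prefixes therefore give $A_i(r)\ge r/R-o(1)$, uniformly in $r$. Then (12) forces convergence at $r=\theta$ and in $L^1$. Since $A_i$ is monotone, it converges pointwise.

Summation by parts now shows that each row contributes $(\ln\theta)/(3R)+o(1)$ to $M$. Thus $M\to n(\ln\theta)/(3R)>2$. On the full input, the algorithm earns at most

$$n\theta/R-(\theta^{1/3}-1)(M-2)+o(1),$$

while $\mathrm{OPT}=n\theta$. This contradicts the assumed ratio. ∎
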